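# WORST-CASE QUADRATIC GROWTH OF BIVARIATE SPLINE SMOOTHERS IN THE DESIGN RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study least squares with a second order energy penalty over $C^r$ splines of degree $d\ge 3r+2$, $r\ge1$, on a quasi-uniform triangulation of a polygon into $N$ triangles. The supremum norm bound of Lai and Wang (2013) is linear in a ratio $\kappa=F_2/F_1$ that measures the unevenness of the design. We prove that the norm of the smoother is $O(\kappa T)$, where
$$T=\max\Big[1,\ \min\big\{\kappa(1+\mu)^{-3/4},\ N^{1/2}(1+\mu)^{-1/4}\big\}\Big]$$
and $\mu$ is the normalized penalty. On every such triangulation some design attains this order, provided that $T$ exceeds a constant and $\kappa\le e^{\sqrt N}$. For light penalties and large $\kappa\le\sqrt N$, the worst case is therefore of order $\kappa^2$. We also construct a fixed regression model, with design density bounded below but not above, that violates the published supremum norm rate along a subsequence. Results that assume $\kappa=O(1)$ are not affected.

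**Key words and phrases:** Lebesgue constant, lower bound, penalty, spline, triangulation, uneven design.

## 1. Introduction

Splines over triangulations are widely used to smooth data on irregular domains. Such data are often unevenly spread, being dense in some regions, sparse in others, or collected along curves. It is then important to know how much the design can magnify the error of the fit.

Von Golitschek and Schumaker (2002a,b) described a design by two constants, $F_1$ and $F_2$, that compare the discrete and supremum norms of polynomials on each triangle. They showed that the least squares fit is stable in the supremum norm when $F_2/F_1$ is bounded; see Huang (2003) for random designs. Lai and Wang (2013) developed the statistical theory of bivariate penalized splines over triangulations (BPSOT). Their Proposition 1 and Theorem 1 do not assume that $F_2/F_1$ is bounded, and state error bounds that are linear in it. Wang et al. (2020) assume a bounded ratio, and the $L^2$ theory of Huang and Su (2021) assumes a design density bounded above and below.

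To our knowledge, the true dependence on the ratio has not been determined. Applying the decay estimate of Demko, Moss, and Smith (1984) to the Gram matrix gives the upper bound $O\{(F_2/F_1)^4\}$ for the unpenalized fit. The closest lower bounds that we know concern other settings. De Boor (1975) treated univariate spline interpolation. Oswald (2008) showed that the continuous $L^2$ projection onto linear splines is unbounded over degenerating triangulations. Maran and Szepesvári (2026) showed that, for specially constructed feature spaces, a bounded change of design density can increase the Lebesgue constant exponentially. In our problem the spline space and a good triangulation are given, and only the design may be chosen.

We show that the linear factor is not valid in the supremum norm. For $F_2/F_1\le e^{\sqrt N}$, we determine up to constants when it fails and by how much, for every penalty and every quasi-uniform triangulation. Without a penalty, the worst case for a large ratio $\kappa$ has order $\kappa\min(\kappa,\sqrt N)$. Linear growth returns exactly when the normalized penalty reaches the order $\min(\kappa^{4/3},N^2)$.

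The examples place many observations near the zero curves of one spline $\phi$ whose polynomial pieces are irreducible. Bézout's theorem then forces the fit to be close to a multiple of $\phi$ on each triangle, and continuity passes the multiplier from triangle to triangle. Small residuals spread over a large region are thereby focused where $\phi$ is large.

Section 2 fixes notation. Section 3 states the upper bound, the lower bound, and the consequence for random designs. Section 4 gives examples and Section 5 discusses what remains open. All proofs are in the Supplement that follows.

## 2. Triangulations, Designs and Penalized Spline Estimators

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygonal domain with Lipschitz boundary; holes are allowed. The observations satisfy
$$Y_i=m(\mathbf X_i)+\sigma(\mathbf X_i)\epsilon_i,\qquad i=1,\dots,n,$$
where $\sigma$ is bounded and the $\epsilon_i$ are i.i.d. with mean zero and variance one, independent of the design $\mathbb X=\{\mathbf X_i\}$.

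### 2.1. Triangulations and designs

Let $\triangle$ be a triangulation of $\Omega$ with $N$ triangles and longest edge $h$. It is $\beta$-quasi-uniform if every triangle contains a disk of radius $h/\beta$, and then $N\asymp h^{-2}$. Design points are taken in the interiors of triangles.

Write $\|f\|_\tau$ and $\|f\|_\infty$ for the supremum norms over $\tau$ and $\Omega$. Write $|f|_k$ for the largest supremum norm of a derivative of order $k$, and $\mathbf P_d$ for the polynomials of degree at most $d$. Let $F_1,F_2$ be the best constants in
$$F_1\|p\|_\tau\le\Big\{\sum_{\mathbf X_i\in\tau}p(\mathbf X_i)^2\Big\}^{1/2}\le F_2\|p\|_\tau,\qquad p\in\mathbf P_d,\ \tau\in\triangle. \tag{2.1}$$
Thus $F_2^2$ is the largest number of design points in a triangle.

**Remark 1.** These inequalities are (2.3) and (2.4) of Lai and Wang (2013), who describe $F_2$ in words as the largest count itself. Only the best constant is compatible with their condition $F_2/F_1=O(1)$, because $F_1^2$ is at most the largest count, which diverges in their setting. Theorem 2(ii) below does not depend on which reading is used.

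### 2.2. Penalized spline estimators

Let $\mathcal S=S^r_d(\triangle)$ consist of the $C^r$ functions that belong to $\mathbf P_d$ on each triangle. Let $\mathcal E(s)=\int_\Omega|D^2s|^2$, with the Frobenius norm of the Hessian. For $\lambda\ge0$, let $P_\lambda f$ be the minimizer over $s\in\mathcal S$ of
$$\sum_{i=1}^n\{s(\mathbf X_i)-f(\mathbf X_i)\}^2+\lambda\mathcal E(s). \tag{2.2}$$
The BPSOT estimator is $\widehat m_\lambda=P_\lambda Y$, and its conditional bias is $P_\lambda m-m$. The Lebesgue constant is $\|P_\lambda\|=\sup\{\|P_\lambda f\|_\infty:\|f\|_\infty\le1\}$.

We normalize the penalty by
$$\mu=\frac{\lambda}{F_1^2h^2},\qquad b=(1+\mu)^{1/4},$$
and define
$$T=T(\kappa,\mu,N)=\max\Big\{1,\ \min\Big(\frac{\kappa}{b^3},\frac{\sqrt N}{b}\Big)\Big\}.$$

## 3. Theoretical Results

We assume throughout:

(C1) $r\ge1$, $d\ge3r+2$, and $\ell$ is an integer with $1\le\ell\le d$.

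(C2) $\triangle$ is $\beta$-quasi-uniform.

The letters $c$ and $C$ denote positive constants that depend only on $\Omega$, $\beta$ and $d$, unless stated otherwise.

### 3.1. The worst-case Lebesgue constant

**Theorem 1.** *For any design with $F_1>0$ and any $\lambda\ge0$, put $\kappa=F_2/F_1$. Then $\|P_\lambda\|\le C\kappa T$. Moreover, for $m\in W^{\ell+1,\infty}(\Omega)$,*
$$\|P_\lambda m-m\|_\infty\le CT\Big\{\kappa h^{\ell+1}|m|_{\ell+1}+\frac{\mu}{\sqrt{1+\mu}}\,h^2|m|_2\Big\}.$$

Our main result is that the factor $\kappa T$ cannot be reduced on any triangulation once $T$ is large.

**Theorem 2.** *There is a constant $T_0=T_0(\Omega,\beta,d)$ with the following property. Let $\mu\ge0$ and $1\le\kappa\le e^{\sqrt N}$ satisfy $T(\kappa,\mu,N)\ge T_0$.*

*(i) There are a design with $F_2/F_1\le\kappa$ and a $C^\infty$ function $y$, with $|y|_k\le Ch^{-k}$ for $0\le k\le d+1$, such that for $\lambda=\mu F_1^2h^2$,*
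$$\|P_\lambda y\|_\infty\ge c\kappa T.$$
*Consequently, some $m$ in the unit ball of $W^{\ell+1,\infty}(\Omega)$ has $\|P_\lambda m-m\|_\infty\ge c\kappa Th^{\ell+1}$.*

*(ii) If $\mu=0$, the design can be chosen to have at most $C$ points in each triangle.*

**Remark 2.** Let $\Lambda$ be the supremum of $\|P_\lambda\|$ over designs with $F_2/F_1\le\kappa$, at a given $\mu$. For $\kappa\le e^{\sqrt N}$, the two theorems give
$$\kappa+\Lambda\asymp\kappa T .$$
In this range, $\Lambda=O(\kappa)$ holds if and only if $\min(\kappa^{4/3},N^2)=O(1+\mu)$.

### 3.2. Random designs

The designs and functions in Theorem 2 depend on the triangulation. The next result uses a single distribution of $(\mathbf X,Y)$.

**Theorem 3.** *Fix $\sigma$ and the law of $\epsilon$. Let $\triangle_n$ be any $\beta$-quasi-uniform triangulations with $N\asymp n^\gamma$, $0<\gamma<1$, and let the $\mathbf X_i$ be i.i.d. with density $f$.*

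*(i) If $f$ is bounded away from zero and $m\in W^{\ell+1,\infty}(\Omega)$, then $\|P_0m-m\|_\infty=O_P(h^\ell)$.*

*(ii) Let $0\le\lambda_n\le nh^4$ and $0<\delta_n\to0$ be deterministic sequences. There are a density $f\ge1/(2|\Omega|)$, a function $m\in W^{\ell+1,\infty}(\Omega)$, and a subsequence of sample sizes along which, with probability tending to one,*
$$F_2/F_1\le N^{1/4}\qquad\text{and}\qquad\|\widehat m_{\lambda_n}-m\|_\infty\ge\delta_nh^\ell .$$

**Remark 3.** Take $\gamma=1/(\ell+2)$, $\lambda_n\le nh^{\ell+4}$ and $\delta_n=1/\log n$, with standard Gaussian noise. Theorem 1 of Lai and Wang (2013), with the constants in (2.1), would give the supremum norm rate $O_P(h^{\ell+1/2})$ along this subsequence. The error is in fact at least $h^\ell/\log n$. Taking $\sigma=0$ contradicts their Proposition 1 in the same way. Both statements therefore need a further hypothesis on the design, such as their (A3′), or a larger design factor.

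## 4. Examples

The following examples are consequences of the theorems and their proofs, for large $N$.

**Example 1.** Put an affine copy of one unisolvent set in each triangle. Then $F_2/F_1\le C$ and $\|P_0\|\le C$. The design of Theorem 2(i) with $\kappa=N^{1/4}$ is obtained from this one by adding $O(N)$ points. Thus enlarging the sample by a bounded factor can raise the Lebesgue constant from order $1$ to order $\sqrt N$.

**Example 2.** Let $\lambda=0$ and $\kappa=h^{-\ell-1/2}$. A linear bound would make the bias $O(h^{1/2})$ over the unit ball of $W^{\ell+1,\infty}(\Omega)$. Its worst-case order is $h^{-1/2}$, even with boundedly many points per triangle.

**Example 3.** Let $\kappa=N^{1/4}$ and $1+\mu=N^\alpha$. The worst Lebesgue constant has order $N^{1/2-3\alpha/4}$ for $0\le\alpha<1/3$, and is $O(N^{1/4})$ for $\alpha\ge1/3$. When $F_1^2\asymp n/N$, the range $\lambda=o(n/N^2)$ in Theorem 2 of Lai and Wang (2013) corresponds to $\mu\to0$. Such penalties do not reduce the worst-case order.

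## 5. Discussion

The extra factor $T$ does not appear in the $L^2$ norm with respect to Lebesgue measure. Indeed, (2.1) and (2.2) give
$$\int(P_\lambda f)^2\le Ch^2F_1^{-2}\sum_i f(\mathbf X_i)^2\le C(F_2/F_1)^2\|f\|_\infty^2 .$$

Our designs are adapted to the triangulation, so they describe the worst case and not typical behavior. Two ranges remain open. When $T$ is bounded, we prove $\Lambda=O(\kappa)$ without finding its exact order. For $\kappa>e^{\sqrt N}$, we have no matching lower bound.

## Supplement: Proofs

### S1. Preliminaries and proof of Theorem 1

Except in Section S4, we dilate $\Omega$ by $1/h$. Then $h=1$ and $\lambda$ is replaced by $\lambda/h^2$, while $F_1$, $F_2$ and $\mu$ are unchanged. Let $x_\tau$ be the centroid of $\tau$. We use freely the uniform equivalence of norms, and the inverse inequalities, for polynomials on a triangle.

For $d\ge3r+2$, the space $\mathcal S$ has a stable local minimal determining set $\mathcal M$ of domain points, which includes the vertices (Davydov and Schumaker (2002); see also Lai and Schumaker (2007)). This means that
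$$s=\sum_{\xi\in\mathcal M}c_\xi(s)B_\xi,\qquad s\in\mathcal S,$$
where $c_\xi(s)$ is the Bernstein–Bézier coefficient of $s$ at $\xi$ on a triangle $\tau_\xi\ni\xi$. The dual basis splines satisfy $\|B_\xi\|_\infty\le C$ and vanish outside boundedly many rings of triangles around $\tau_\xi$. At a vertex, $c_v(s)=s(v)$.

Define $Qf\in\mathcal S$ by applying each $c_\xi$ to the polynomial that interpolates $f$ at the domain points of $\tau_\xi$. Then $Q$ reproduces $\mathcal S$, interpolates at the vertices, and satisfies $\|Qf\|_\tau\le C\|f\|_{\tau^*}$. Here $\tau^*\supset\tau$ is a connected union of boundedly many triangles that contains $\tau_\xi$ whenever $B_\xi\not\equiv0$ on $\tau$. Let $D_0\ge1$ bound the diameters of the sets $\tau^*$. Taylor's formula gives
$$\|m-Qm\|_\infty\le C|m|_{\ell+1},\qquad |Qm|_2\le C|m|_2. \tag{S.1}$$

Write $\|\cdot\|_2$ for the $L^2$ norm with respect to Lebesgue measure. After dilation, the interpolation inequalities on a Lipschitz domain (Adams and Fournier (2003, Chapter 5)) give
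$$\rho\|f\|_\infty+\rho\|\nabla f\|_2\le C(\|f\|_2+\rho^2\|D^2f\|_2),\qquad f\in W^{2,2},\ 0<\rho\le\sqrt N. \tag{S.2}$$

**Proof of Theorem 1.** We use exponential weights, a standard device in finite element analysis, together with superapproximation in the sense of Nitsche and Schatz (1974). Put
$$\langle f,g\rangle_{\mathbb X}=F_1^{-2}\sum_if(\mathbf X_i)g(\mathbf X_i),\qquad a(f,g)=\langle f,g\rangle_{\mathbb X}+\mu\int D^2f:D^2g .$$
Fix $x_0\in\Omega$ and let $G\in\mathcal S$ satisfy $a(G,s)=s(x_0)$ for all $s\in\mathcal S$. Then $P_\lambda f(x_0)=\langle G,f\rangle_{\mathbb X}$.

Suppose first that $b\le\sqrt N$. For a small constant $\theta\in(0,1)$, set
$$\nu=\frac{\theta}{b+\kappa/b^2},\qquad\omega(x)=\exp\sqrt{1+\nu^2|x-x_0|^2},\qquad E^2=\|\omega G\|_{\mathbb X}^2+\mu\|\omega D^2G\|_2^2 .$$
Note that $|D^k\omega|\le C\nu^k\omega$ for $k\le3$. By (2.1) and the inverse inequality, $\|\omega G\|_2+b^2\|\omega D^2G\|_2\le CE$.

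Applying (S.2) to $\omega G$ with $\rho=b$, and using $\nu b\le\theta$, gives
$$b\|\omega G\|_\infty+b\|\omega\nabla G\|_2\le CE+C\theta b\|\omega\nabla G\|_2 .$$
Hence, for small $\theta$,
$$\|\omega G\|_2+b\|\omega G\|_\infty+b\|\omega\nabla G\|_2+b^2\|\omega D^2G\|_2\le CE. \tag{S.3}$$
The product rule now yields
$$|a(G,\omega^2G)-E^2|\le C\mu\|\omega D^2G\|_2\big(\nu\|\omega\nabla G\|_2+\nu^2\|\omega G\|_2\big)\le C\theta E^2. \tag{S.4}$$

Let $e=\omega^2G-Q(\omega^2G)$. Fix $\tau$, put $\omega_\tau=\omega(x_\tau)$, and let $G_1$ be the linear Taylor polynomial of $G$ at $x_\tau$. Write
$$\omega^2G=\omega_\tau^2(G-G_1)+(\omega^2-\omega_\tau^2)(G-G_1)+\omega^2G_1 .$$
The operator $Q$ reproduces the first term, and also the quadratic Taylor polynomial of the third. Therefore
$$\|e\|_\tau+\|D^2e\|_\tau\le C\omega_\tau^2\big(\nu\|D^2G\|_{\tau^*}+\nu^2\|\nabla G\|_\tau+\nu^3\|G\|_\tau\big).$$
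By (S.3), the $\ell^2$ norm over $\tau$ of $\omega_\tau^{-1}(\|e\|_\tau+\|D^2e\|_\tau)$ is at most $C\nu b^{-2}E$. Each triangle has at most $\kappa^2F_1^2$ design points, so
$$|a(G,e)|\le C(\kappa+\sqrt\mu)\,\nu b^{-2}E^2\le C\theta E^2. \tag{S.5}$$
Finally, $a(G,Q(\omega^2G))=Q(\omega^2G)(x_0)\le CE/b$ by (S.3). With $\theta$ fixed and small, (S.4) and (S.5) give $E\le C/b$. Since $\|\omega^{-1}\|_2\le C\min(\nu^{-1},\sqrt N)$, we conclude that
$$E\,\|\omega^{-1}\|_2\le CT. \tag{S.6}$$

If $b>\sqrt N$, take $\omega\equiv1$. Then (S.2) with $\rho=\sqrt N$ gives $E^2=G(x_0)\le CE/\sqrt N$, and (S.6) holds again.

In both cases,
$$|P_\lambda f(x_0)|\le E\|\omega^{-1}\|_{\mathbb X}\|f\|_\infty\le C\kappa T\|f\|_\infty .$$
For $s\in\mathcal S$ we also have
$$|P_\lambda s(x_0)-s(x_0)|=\mu\Big|\int D^2G:D^2s\Big|\le C\mu b^{-2}E\|\omega^{-1}\|_2\,|s|_2\le CT\mu b^{-2}|s|_2 .$$
Apply these bounds to $f=m-Qm$ and $s=Qm$, use (S.1), and undo the dilation. ∎

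### S2. The construction

Let $\hat\tau$ be the triangle with vertices $(0,0),(1,0),(0,1)$. For a finite set $Z$, write $\|s\|_Z^2=\sum_{z\in Z}s(z)^2$. Fix a $\mathbf P_d$-unisolvent set in the interior of $\hat\tau$, and let $\Xi_\tau$ be its affine image in $\tau$. Then $\|s\|_\tau\le C\|s\|_{\Xi_\tau}$ for $s\in\mathbf P_d$.

**Lemma 1.** *Let $\mathcal K$ be a compact set of irreducible polynomials of degree exactly $d$, each taking both signs on $\hat\tau$. There are a compact set $\hat E$ in the interior of $\hat\tau$ and constants $c,C$, depending on $\mathcal K$, with the following property. Each $p\in\mathcal K$ takes every value in $[0,c]$ on $\hat E$, and has a set $Z(p)\subset\hat E$ of $d^2+1$ zeros such that*
$$\min_{k\in\mathbb R}\|s-kp\|_{\hat\tau}\le C\|s\|_{Z(p)},\qquad s\in\mathbf P_d .$$

**Proof.** Given $p_0\in\mathcal K$, choose $d^2+1$ disjoint closed segments in the interior of $\hat\tau$ such that $p_0$ has opposite signs at the ends of each. On a compact neighborhood of $p_0$ in $\mathcal K$, the endpoint values keep their signs and stay away from zero.

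Consider the tuples consisting of a polynomial $p$ in this neighborhood and one zero of $p$ on each segment. They form a compact set, and every $p$ in the neighborhood occurs. By Bézout's theorem, a polynomial $s\in\mathbf P_d$ vanishing at these $d^2+1$ zeros has a common factor with $p$, so it is a multiple of $p$.

Fix an inner product on $\mathbf P_d$. By compactness, the discrete norm of $s$ is bounded below over all such tuples and all unit vectors $s$ orthogonal to $p$. Cover $\mathcal K$ by finitely many of the neighborhoods, and let $\hat E$ be the union of their segments. ∎

Take as origin a vertex nearest to the midpoint of a fixed side of $\Omega$. There are a constant $c_0\in(0,1]$ and orthogonal coordinates such that $\Omega$ coincides with the half-plane $x_1\ge0$ inside the disk $|x|\le2L$, whenever $1\le L\le c_0\sqrt N$. For $H\ge1$, put
$$\Gamma(s)=\frac2H\int_{-3H}^{-5H/2}\partial_1s(0,x_2)\,dx_2 .$$

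**Proposition 1.** *There is a constant $H_0$ with the following property. Suppose that*
$$H\ge H_0,\qquad20H\le L\le c_0\sqrt N,\qquad L\le q\le e^{L/c_0},\qquad t=qL .$$
*Then there are a spline $s^*\in\mathcal S$, a $C^\infty$ function $y$, and a set $Z$ of interior points of triangles, at most $C$ in each, such that $Z$ and the support of $y$ lie in $|x|\le2L$ and*

*(a) $s^*=y$ on $Z$, and $|y|_k\le C$ for $0\le k\le d+1$;*

*(b) $\sum_\tau\|s^*\|_\tau^2\le CH^4t^2$ and $\mathcal E(s^*)\le Ct^2$;*

*(c) $\Gamma(s^*)\ge t/2$;*

*(d) $|\Gamma(s)|\le Cq\|s\|_Z$ for every $s\in\mathcal S$.*

**Proof.** We take $H_0\ge10D_0$. The constants below do not change when $H_0$ is increased.

*Step 1: geometry and amplitude.* Let $V=\{x_1>0,\ x_2>0,\ |x|<L\}$ and $W=\{0\}\times[-3H,0]$. We distinguish three kinds of triangles.

- A *fan* triangle is one that meets $V$.
- A *rim* triangle is a fan triangle that meets the circle $|x|=L$.
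- A *side* triangle is one with an edge, called its base, that overlaps $W$ in a segment.

Fan and side triangles are called *active*. Define
$$g(x)=tH^{-1/2}\exp\{-4\,\mathrm{dist}(x,W)/c_0\}+L^{3/2}(1+|x|)^{-1/2},\qquad g_\tau=g(x_\tau).$$
The function $\log g$ is uniformly Lipschitz, so $g\asymp g_\tau$ on $\tau^*$. Since $t\ge L^2$ and $H\le L$,
$$\sum_{|x_\tau|\le2L}g_\tau^2\le C(t^2+L^4)\le Ct^2,\qquad g_\tau\asymp tH^{-1/2}\ \text{ on side triangles}. \tag{S.7}$$
If $|x|\ge0.4L$, then $\mathrm{dist}(x,W)\ge L/4$. The bound $q\le e^{L/c_0}$ thus gives
$$g(x)\le CL\qquad\text{for }|x|\ge0.4L. \tag{S.8}$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ within distance $1$ of $(0,-3)$ and to $0$ beyond distance $2$. Put
$$u=Q\{t\,x_1\chi(x/H)\},\qquad\alpha_\tau=t\chi(x_\tau/H).$$
On fan triangles, $u=0$ and $\alpha_\tau=0$. On side triangles, $\|u-\alpha_\tau x_1\|_\tau\le Ct/H\le Cg_\tau$. Also, $u\ge0$ at every vertex, and $u=0$ at the endpoints of the bases.

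*Step 2: signs.* Form a planar graph from the edges of the active triangles and one extra vertex, at $(-1,0)$, joined to all endpoints of the bases. Color it properly with four colors (Appel and Haken (1977)). Give the sign $\varsigma_v=1$ to the color of the extra vertex and one other color, and $\varsigma_v=-1$ to the remaining two.

Every active triangle then has vertices of both signs, and every base has a negative endpoint. Put $\varsigma_\xi=1$ at all other points of $\mathcal M$. For numbers $U_\xi\in[1,2]$ to be chosen, define
$$w=\sum_{\xi\in\mathcal M}\varsigma_\xi U_\xi g(\xi)B_\xi,\qquad\phi=u+w .$$
There is a constant $C_1$ such that $\|\phi-\alpha_\tau x_1\|_\tau\le C_1g_\tau$ on every active triangle. Put $C_2=C_1+1$.

*Step 3: normalized pieces.* Label the vertices of an active triangle $v_1,v_2,v_3$, with $[v_1,v_2]$ as the base if it is a side triangle. Let $h_\tau$ be the first coordinate of $v_3$. Put $\eta_\tau=\min\{1,C_2g_\tau/(\alpha_\tau h_\tau)\}$, with $\eta_\tau=1$ when $\alpha_\tau=0$, and define
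$$A_\tau(z)=v_1+\eta_\tau z_1(v_3-v_1)+z_2(v_2-v_1),\qquad p_\tau=g_\tau^{-1}\,\phi|_\tau\circ A_\tau .$$
Then $A_\tau(\hat\tau)\subset\tau$, and $\eta_\tau\ge cH^{-1/2}$ by (S.7). Moreover,
$$p_\tau=\gamma_\tau z_1+g_\tau^{-1}(\phi-\alpha_\tau x_1)\circ A_\tau, \tag{S.9}$$
where $0\le\gamma_\tau\le C_2$, and $\gamma_\tau=C_2$ if $\eta_\tau<1$. In particular, $\|p_\tau\|_{\hat\tau}\le C$.

By Step 2, $p_\tau\le-c$ at some vertex of $\hat\tau$. Also $p_\tau\ge c$ at some vertex. This follows from Step 2 if $\eta_\tau=1$, and from $p_\tau(1,0)\ge C_2-C_1$ if $\eta_\tau<1$.

*Step 4: uniform irreducibility.* By Noether (1922), the elements of $\mathbf P_d$ that have degree less than $d$ or factor over $\mathbb C$ are the common zeros of finitely many real polynomials in their coefficients. The polynomial $p^\circ=C_2z_1+z_2^d$ is irreducible over $\mathbb C$. So one of these polynomials, say $\Psi$, satisfies $\Psi(p^\circ)\ne0$.

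For active $\tau$, the quantity $\Psi(p_\tau)$ is a polynomial of bounded degree in boundedly many of the $U_\xi$. We claim that it equals $\Psi(p^\circ)$ for some real values $|U_\xi|\le C$, not necessarily in $[1,2]$. By (S.9), it suffices that $w$ agree on $\tau$ with the polynomial
$$g_\tau\{(C_2-\gamma_\tau)z_1+z_2^d\}\circ A_\tau^{-1}-(u|_\tau-\alpha_\tau x_1).$$
Here $z_2\circ A_\tau^{-1}$ is a barycentric coordinate of $\tau$. So is $z_1\circ A_\tau^{-1}$, unless $\eta_\tau<1$, in which case its coefficient vanishes. The displayed polynomial is therefore $O(g_\tau)$ on $\tau$, and hence on $\tau^*$. As a global polynomial it belongs to $\mathcal S$, and its relevant coefficients $c_\xi$ are $O(g_\tau)$. This proves the claim.

By equivalence of norms, it follows that the supremum of $|\Psi(p_\tau)|$ over $U_\xi\in[1,2]$ is at least $c$.

Now let the $U_\xi$ be independent and uniform on $[1,2]$. A nonzero polynomial $\Pi$ of degree at most $k$ on a unit cube in $\mathbb R^j$ satisfies
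$$\mathrm{vol}\{|\Pi|\le\delta\sup|\Pi|\}\le4j\delta^{1/k}$$
(Brudnyi and Ganzburg (1973)). So the events $\{|\Psi(p_\tau)|<\delta\}$ have probabilities tending to zero with $\delta$, uniformly in $\tau$.

Each event is independent of the family of all but at most $D\le C$ of the others. The local lemma of Erdős and Lovász (1975) states that, if all the probabilities are at most $1/(4D)$, then with positive probability none of the events occurs. Fix such a constant $\delta>0$ and such values $U_\xi$.

Together with Step 3, this places all the $p_\tau$ in one compact set $\mathcal K$, depending only on $\Omega,\beta,d$, to which Lemma 1 applies. Let $Z$ consist of the sets $A_\tau(Z(p_\tau))$ for active $\tau$, and the sets $\Xi_\tau$ for rim triangles $\tau$.

*Step 5: proof of (a)–(c).* Let $\psi(x)=\min\{1,\max(0,3-4|x|/L)\}$ and
$$s^*=u+\sum_{\xi\in\mathcal M}\psi(\xi)\varsigma_\xi U_\xi g(\xi)B_\xi,\qquad e_\tau=\{s^*-\psi(x_\tau)\phi\}|_\tau .$$
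We have $\psi(x_\tau)=1$ whenever $u\not\equiv0$ on $\tau$. Thus $e_\tau=0$ unless $\tau^*$ meets the annulus $L/2\le|x|\le3L/4$. In that case, $\|e_\tau\|_\tau\le Cg_\tau/L\le C$ by (S.8).

Fix a smooth function $\zeta$, compactly supported inside $\hat\tau$ and equal to $1$ on $\hat E$. Put
$$y=\sum_{\tau\text{ fan}}(\zeta\circ A_\tau^{-1})\,e_\tau .$$
At the selected zeros of $\phi$ in a fan triangle, $s^*=e_\tau=y$. On side triangles, $s^*=\phi$ and $y=0$. On rim triangles, $s^*=y=0$. This proves (a).

The spline $u$ is supported on $O(H^2)$ triangles, with $\|u\|_\infty\le CtH$ and $|u|_2\le Ct/H$. Also $\sum_\tau\|s^*-u\|_\tau^2\le Ct^2$ by (S.7). This proves (b).

On the segment that defines $\Gamma$, we have $\partial_1u=t$ and $|\partial_1(s^*-u)|\le CtH^{-1/2}$. So (c) holds once $H_0$ is large.

*Step 6: proof of (d).* Let $s\in\mathcal S$ and $\delta_\tau=\|s\|_{Z\cap\tau}$. For each active $\tau$, Lemma 1 provides a number $k_\tau$ with
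$$\|s-k_\tau\phi\|_{A_\tau(\hat\tau)}\le C\delta_\tau. \tag{S.10}$$
If $v$ is a vertex of a fan triangle $\tau$, or an endpoint of the base of a side triangle $\tau$, then $|\phi(v)|\ge cg_\tau$. The ratio $R(v)=s(v)/\phi(v)$ therefore satisfies
$$|R(v)-k_\tau|\le C\delta_\tau/g_\tau. \tag{S.11}$$

Extend $R$ linearly over each fan triangle. Then $|\nabla R|\le C\delta_\tau/g_\tau$ on fan triangles, and $|R|\le C\delta_\tau/g_\tau$ on rim triangles. Integrate along rays from the origin to the circular arc of $V$, and average over directions. This gives
$$|R(0)|\le C\int_V\frac{|\nabla R|}{|x|}\,dx+\frac CL\int_{\text{arc}}|R|\le C\sum_{\tau\text{ fan}}\frac{\delta_\tau}{g_\tau(1+|x_\tau|)} .$$
We have $g_\tau^2\ge L^3/(1+|x_\tau|)$ and $\sum_{\tau\text{ fan}}(1+|x_\tau|)^{-1}\le CL$. By the Cauchy–Schwarz inequality,
$$|R(0)|\le C\|s\|_Z/L. \tag{S.12}$$

Next, apply (S.11) successively along the $O(H)$ bases. Using (S.7) and $H/t\le1/L$, we get for every side triangle
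$$|k_\tau|\le|R(0)|+CHt^{-1}\|s\|_Z\le C\|s\|_Z/L .$$
On its base, $|\partial_1\phi|\le Ct$. The inverse inequality on $A_\tau(\hat\tau)$ and (S.10) then give
$$|\partial_1s|\le Ct|k_\tau|+C\delta_\tau/\eta_\tau\le Cq\|s\|_Z+CH^{1/2}\delta_\tau$$
on the base. Averaging, and using $\sum_{\tau\text{ side}}\delta_\tau\le CH^{1/2}\|s\|_Z$, proves (d). ∎

### S3. Proof of Theorem 2

In the setting of Proposition 1, let $K\ge1$. For $z\in Z$, choose disjoint disks $O_z$ centered at $z$, of radius at most $1/K$, each inside the triangle that contains $z$.

**Lemma 2.** *Let $F>0$ and $M\ge1$. Suppose that*

*(D1) $F_1\ge F/M$;*

*(D2) each $O_z$ contains between $K^2F^2$ and $MK^2F^2$ design points;*

*(D3) each triangle contains at most $MF^2$ design points outside the disks;*

*(D4) $H^4/M\le1+\lambda/F^2\le MH^4$.*

*There are constants $C_M\ge1$ and $c_M>0$, depending also on $M$, such that $K\ge C_MqH^2$ implies $\|P_\lambda y\|_\infty\ge c_MHt$.*

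**Proof.** Constants in this proof may depend on $M$. Let $J$ be the criterion (2.2) with $f=y$.

By (a), $|s^*-y|\le C(\|s^*\|_\tau+1)/K$ on each disk $O_z\subset\tau$. Only $O(L^2)$ triangles meet $Z$ or the support of $y$. Hence (b) and (D2)–(D4) give
$$J(s^*)\le CF^2\Big(\sum_\tau\|s^*\|_\tau^2+L^2\Big)+\lambda\mathcal E(s^*)\le CF^2H^4t^2 .$$
Let $e=P_\lambda y-s^*$. Since $P_\lambda y$ minimizes the quadratic function $J$,
$$\sum_ie(\mathbf X_i)^2+\lambda\mathcal E(e)=J(s^*)-J(P_\lambda y)\le CF^2H^4t^2. \tag{S.13}$$

For $\mathbf X_i\in O_z\subset\tau$, we have $e(z)^2\le2e(\mathbf X_i)^2+CK^{-2}\|e\|_\tau^2$. Average over the points of $O_z$, sum over $z$, and use (D1) and (D2). This gives
$$\|e\|_Z^2\le C(KF)^{-2}\sum_ie(\mathbf X_i)^2\le CH^4t^2/K^2 .$$
By (d), $|\Gamma(e)|\le CqH^2t/K\le t/4$ if $C_M$ is large. So (c) yields $\Gamma(P_\lambda y)\ge t/4$.

The inverse inequality and (D1) give $F^2\mathcal E(e)\le C\sum_ie(\mathbf X_i)^2$. With (S.13), (D4) and (b), this shows that $\mathcal E(P_\lambda y)\le Ct^2$.

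For $s\in\mathcal S$ and $0<\delta\le1$, compare $\partial_1s(0,x_2)$ with the difference quotient of step $\delta H$. The Cauchy–Schwarz inequality gives
$$|\Gamma(s)|\le\frac{2\|s\|_\infty}{\delta H}+\{2\delta\,\mathcal E(s)\}^{1/2}.$$
Take $s=P_\lambda y$, and fix $\delta$ so that the last term is at most $t/8$. Then $\|P_\lambda y\|_\infty\ge\delta Ht/16$. ∎

**Proof of Theorem 2(i).** We use the design consisting of all the sets $\Xi_\tau$ and $\lceil K^2\rceil$ further points in each disk $O_z$. Some triangles contain no disk, so $F_1\asymp1$, while $F_2\le CK$.

Take $F=1$, $H=H_0b$ and $\lambda=\mu F_1^2$. Then (D1)–(D4) hold with $M$ depending only on $\Omega,\beta,d$. Choose
$$K=c_1\kappa,\qquad q=\frac{K}{C_MH^2},\qquad L=\min(q,c_0\sqrt N),$$
with $c_1\le1$ so small that $F_2/F_1\le\kappa$.

Since $L/H\asymp T$, the conditions $K\ge1$ and $L\ge20H$ hold if $T_0$ is large. The condition $q\le e^{L/c_0}$ is trivial if $L=q$, and otherwise follows from $q\le\kappa\le e^{\sqrt N}$. Lemma 2 gives
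$$\|P_\lambda y\|_\infty\ge cHqL\ge c\kappa L/H\ge c\kappa T .$$
Undo the dilation. For the statement on bias, take $m=ch^{\ell+1}y$, and note that $\|y\|_\infty\le\|P_\lambda y\|_\infty/2$ when $T_0$ is large. ∎

**Proof of Theorem 2(ii).** Repeat the construction of Proposition 1 with $u=0$, $H=1$, $W=\{0\}$ and $L\ge20H_0$. There are no side triangles, all $\alpha_\tau$ are zero, and $V$ is now the half-disk $\{x_1>0,\ |x|<L\}$. The arguments for fan triangles are unchanged.

Thus (a) and (S.12) hold, $s^*=y=0$ outside the fan triangles, and $t\le|s^*(0)|=|\phi(0)|\le Ct$. In particular,
$$|s(0)|\le Cq\|s\|_Z,\qquad s\in\mathcal S .$$

For large $K$, Lemma 1 provides in each fan triangle a point $z_\tau\in A_\tau(\hat E)$ with $\phi(z_\tau)=g_\tau/K$. Let the design consist of $Z$, the points $z_\tau$, and the sets $\Xi_\tau$ in the remaining triangles. Each triangle has at most $C$ points.

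On a fan triangle, (S.10) gives $|k_\tau|g_\tau/K\le|s(z_\tau)|+C\delta_\tau$. Hence $\|s\|_\tau\le CK\{|s(z_\tau)|+\delta_\tau\}$, so $F_1\ge c/K$. Taking $K=c_1\kappa$ with $c_1$ small ensures that $F_2/F_1\le\kappa$.

The difference $s^*-y$ vanishes at all design points except the $z_\tau$, where its size is at most $g_\tau/K$. So $J(s^*)\le Ct^2/K^2$. As in (S.13), $\|P_0y-s^*\|_Z\le Ct/K$, and therefore
$$|P_0y(0)-s^*(0)|\le Cqt/K .$$
Choose $q=c_2K$ with $c_2$ small, and $L=\min(q,c_0\sqrt N)$. These values are admissible as in part (i), and $|P_0y(0)|\ge t/2\ge c\kappa\min(\kappa,\sqrt N)$. ∎

### S4. Proof of Theorem 3

We return to the original scale and put $F^2=n/N\asymp n^{1-\gamma}$.

Choose small disjoint neighborhoods of the reference unisolvent points, so that any selection of one point from each is uniformly unisolvent. If $f$ is bounded below, Chernoff's inequality and a union bound show that, with probability tending to one, every affine copy of these neighborhoods contains at least $cF^2$ design points. On this event,
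$$F_1\ge cF, \tag{S.14}$$
where $c$ depends also on the lower bound for $f$.

**(i)** On this event, any bounded function $\varphi$ satisfies
$$\|P_0\varphi\|_\infty\le F_1^{-1}\Big\{\sum_i\varphi(\mathbf X_i)^2\Big\}^{1/2}\le C\sqrt N\|\varphi\|_\infty .$$
Apply this to $\varphi=m-Qm$, which is $O(h^{\ell+1})$.

**(ii)** We use a gliding hump argument. Start with the uniform density $f_0$ and with $m_0=0$. At stage $k$ we are given a bounded density $f_{k-1}$, a function $m_{k-1}$, and a tolerance $\theta_k\in(0,4^{-k}]$. Each stage multiplies the previous density by at least $1-\theta_k$ and adds a nonnegative term. All the densities are therefore at least $1/(2|\Omega|)$.

For large $n$, apply Proposition 1 to $\triangle_n$ with
$$K=\varepsilon N^{1/4},\qquad H=H_0,\qquad q=L=K/(C_MH_0^2),$$
and transfer $y$ and the disks $O_z$ to the original scale. Here $M$ is a large constant determined by $\sup f_{k-1}$, and $\varepsilon$ is chosen below. Put
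$$\pi_k=\frac{2K^2|Z|}{N}\le C\varepsilon^4,\qquad f_k=(1-\pi_k)f_{k-1}+\frac{2K^2}{N}\sum_{z\in Z}\frac{\mathbf 1_{O_z}}{|O_z|}.$$

Under $f_k$, the expected count in each disk lies between $2K^2F^2$ and $3K^2F^2$ for large $n$. The expected count in the rest of a triangle is at most $CF^2\sup f_{k-1}$. By Chernoff's inequality and (S.14), with probability tending to one, (D1)–(D3) hold and $F_2/F_1\le C\varepsilon N^{1/4}$, where $C$ is independent of $k$ and $\varepsilon$. Call this event $\mathcal G$.

Fix $\varepsilon$ so that $\pi_k\le\theta_k$ and $C\varepsilon\le1$. Condition (D4) holds because $\lambda_n/(h^2F^2)\le C$.

The function $y_k=h^{\ell+1}y$ has $W^{\ell+1,\infty}$ norm at most $C$. By Lemma 2, on $\mathcal G$ and for large $n$,
$$\|P_{\lambda_n}y_k-y_k\|_\infty\ge a_kh^\ell,$$
where $a_k>0$ does not depend on $n$. Choose $n=n_k>n_{k-1}$ so large that $P(\mathcal G)\ge1-1/k$ and $a_k\theta_k/k\ge4\delta_n$.

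Consider the $k$ regression functions $m_{k-1}+(j\theta_k/k)y_k$, $1\le j\le k$, with a common design and common noise. On $\mathcal G$, their estimation errors are pairwise at least $4\delta_nh^\ell$ apart in the supremum norm. So at most one of these errors has norm below $2\delta_nh^\ell$. It follows that one of the functions, which we call $m_k$, satisfies
$$P\big\{F_2/F_1\le N^{1/4},\ \|\widehat m_{\lambda_n}-m_k\|_\infty\ge2\delta_nh^\ell\big\}\ge1-2/k \tag{S.15}$$
under the model $(f_k,m_k)$.

The sequence $f_k$ converges in $L^1$ to a density $f\ge1/(2|\Omega|)$, and $m_k$ converges in $W^{\ell+1,\infty}$ to a function $m$. The later tolerances are chosen after $n_k$, so we may require at $n=n_k$ that
$$\sum_{j>k}\theta_j\le\min\{1/(kn),\ c\,\delta_nh^\ell N^{-1/2}\}.$$
The first bound makes the laws of the design under $f$ and $f_k$ differ by at most $1/k$ in total variation.

When $F_2/F_1\le N^{1/4}$, Theorem 1 gives $\|P_{\lambda_n}\|\le C\sqrt N$. For small $c$, the second bound then ensures that replacing $m_k$ by $m$ changes the error by at most $\delta_nh^\ell$. By (S.15), the assertion holds at $n=n_k$ with probability at least $1-3/k$. ∎
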